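# The Cost of Regularized Quadratic Subproblems After Manifold Identification

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal-Newton-type methods are accelerated by identifying an active manifold and running Newton's method with conjugate gradients on it. We ask how many Hessian-vector products are still necessary once the manifold is known, when the smooth term is a strongly convex quadratic and all other computation is free. Near a nonzero, nondegenerate solution at which the manifold and the regularizer on it are analytic, we show that the cost of finite termination is exactly the dimension of the *affine hull* of the manifold, even for randomized solvers. For the nuclear norm on $p\times p$ matrices this is $p^2$, already at rank one. We then determine the best superlinear rate on a well-conditioned family of nuclear-norm problems whose solutions have a fixed rank. If $d$ is the dimension of the manifold and $\ln(1/\epsilon)=d^\Lambda$ with $\Lambda\ge2$, accuracy $\epsilon$ costs $\Theta(\min\{p^2,d\Lambda\})$ products as $p\to\infty$. It costs $(1+o(1))d\Lambda$ products if moreover $\Lambda\to\infty$ and $\Lambda=o(p)$. In this range the optimal order of convergence per product is $d^{(1+o(1))/d}$.

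**Keywords** Manifold identification · Regularized optimization · Finite termination · Superlinear convergence · Oracle complexity

## 1 Introduction

Let $\mathcal E$ be a Euclidean space of dimension $n$, let $f$ be smooth, and let $\Psi$ be convex, proper and closed. Inexact successive quadratic approximation (ISQA) minimizes $f+\Psi$ by approximately solving a sequence of subproblems. With the origin moved to the current iterate, each has the form
$$x(H):=\operatorname*{argmin}_{x\in\mathcal E}\;Q_H(x),\qquad Q_H(x):=\tfrac12\langle x,Hx\rangle-\langle b,x\rangle+\Psi(x),\tag{1}$$
where $H\succ0$ is accessed through products $v\mapsto Hv$.

Lee [9] observes that (1) lacks a finitely terminating solver comparable to conjugate gradients (CG), and that the superlinear convergence of proximal Newton methods therefore does not show in their running time. His method ISQA$^+$ first identifies the active manifold $\mathcal M$, of dimension $d$ say, and then takes Newton steps on it. CG computes a step with at most $d$ products, so quadratic convergence bounds the cost of accuracy $\epsilon$ by about $d\log_2\ln(1/\epsilon)$ products.

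If $\mathcal M$ is affine and $\Psi$ is affine on it, as for the $\ell_1$-norm, a single run of CG on $\mathcal M$ solves (1). This suggests a question. *Does identification always restore finite termination at a cost comparable to $d$? If not, how fast can a solver converge?*

**Example 1** Let $\mathcal E=\mathbb R^{p\times p}$ with the Frobenius norm and let $\Psi$ be the nuclear norm. Let $x_0=\operatorname{diag}(1,\dots,1,0,\dots,0)$ have rank $r\geq1$, put $b=2x_0$, and let $H$ range over the self-adjoint operators in
$$\mathcal H_{p,r}:=\{H:\|H-I\|\le1/(100\sqrt r)\}.$$
The condition number is below $1.03$. Every solution is within $1/99$ of $x_0$ and lies on the manifold of rank-$r$ matrices (Lemma 4), which has dimension $d=r(2p-r)$. Thus the manifold is known before the first product is taken.

We show that solving Example 1 exactly nevertheless takes $p^2$ products, enough to read all of $H$. More generally, for analytic data near a nonzero nondegenerate solution, the exact cost is the dimension of the affine hull of $\mathcal M$ (Theorem 1).

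Our main result concerns budgets between $d$ and $p^2$. For Example 1 with $r$ fixed and $p\to\infty$, the optimal number of products for accuracy $\epsilon$ is
$$(1+o(1))\,\frac{d}{\ln d}\,\ln\ln\frac1\epsilon\tag{2}$$
whenever this quantity is $\omega(d)$ and $o(p^2)$ (Corollary 1). So the $\ln\ln(1/\epsilon)$ factor in the cost of ISQA$^+$ is unavoidable in this range, even for quadratic $f$. The bound quoted above can be improved by the factor $\log_2d$ and asymptotically by no more. For quadratic $f$ a gradient is also one product, so the lower bounds cover the outer and inner iterations together.

We count only products and assume exact arithmetic. The accuracies in (2) are extremely high, and the result concerns the limits of superlinear convergence rather than floating-point practice.

### 1.1 Related Work

Partial smoothness and its sensitivity theory are due to Lewis [11], and the identification result we use goes back to Hare and Lewis [7]. Newton acceleration on identified manifolds is analyzed in [2, 9]. Lee and Wright [10] give recent superlinear rates for proximal-Newton-like methods. These works provide upper bounds.

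Reusing one Hessian over many steps is the idea of Shamanskii [12]. Brent [5] studied the efficiency of such schemes for smooth equations, where order about $d^{1/d}$ per evaluation is classical. Our upper bound adapts that idea. The contribution here is the lower bound, which allows arbitrary adaptive queries, memory and randomization, and has the matching constant.

Braverman et al. [4] prove that $\Omega(n)$ products are needed for ill-conditioned linear regression. Dereziński, Epperly and Meyer [6] prove a randomized lower bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ for positive definite systems of condition number $\kappa$ in high dimension. Berg Thomsen and Doikov [3] treat quadratics regularized by a power of the Euclidean norm. When such instances are placed on a flat $d$-dimensional manifold, the resulting bounds cannot exceed $d$, whereas (2) concerns budgets far above $d$. Optimal orders for scalar equations [8] and doubly logarithmic bounds for second-order oracles [1] rely on an unknown nonlinear derivative. In (1) the unknown is linear, and the nonlinear part is given to the solver. We know of no earlier lower bound of this kind. Gaussian conditioning (Lemma 3) is borrowed from Simchowitz, El Alaoui and Recht [13], and Lemma 7 uses Auerbach's maximal-volume argument.

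### 1.2 Outline

Section 2 fixes the model and collects basic facts. Section 3 treats finite termination. Section 4 proves matching upper and lower bounds on the rate, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean for elements of $\mathcal E$ and operator norms for linear maps on $\mathcal E$. We write $T_x$ for the tangent space of $\mathcal M$ at $x$, and $P_S$ for the orthogonal projector onto a subspace $S$.

### 2.1 Algorithmic Framework

A *solver with $k$ products* chooses $v_1,\dots,v_k$ in turn, receives each $Hv_i$, and returns a point $\hat x$. Each choice is a Borel function of the earlier answers and a random seed. The solver may depend in any way on $\Psi$, $b$, $\mathcal M$ and a set $\mathcal H$ known to contain $H$. On answers inconsistent with $\mathcal H$ we define it arbitrarily.

For $k\le n$ we may assume that the queries are orthonormal, by orthogonalizing them and replacing redundant ones. Put
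$$V_k:=\operatorname{span}\{v_1,\dots,v_k\},\qquad P_k:=P_{V_k^\perp}.$$
The first $k$ answers form the *$k$th transcript*. For a fixed seed, it determines $V_{k+1}$.

### 2.2 Basic Properties

The convex function $\Psi$ is *partly smooth* at $x^*$ relative to $\mathcal M\ni x^*$ if the following hold: $\mathcal M$ and $\Psi|_{\mathcal M}$ are $C^2$ near $x^*$; the set $\partial\Psi(x^*)$ is nonempty with affine hull parallel to $T_{x^*}^\perp$; and $\partial\Psi$ is continuous at $x^*$ along $\mathcal M$. The solution $x^*=x(H)$ is *nondegenerate* if $b-Hx^*\in\operatorname{relint}\partial\Psi(x^*)$.

**Lemma 1** ([9, Lemma 2]; see also [7]) *If $x^*=x(H)$ is nondegenerate and $\Psi$ is partly smooth at $x^*$ relative to $\mathcal M$, then $z\in\mathcal M$ whenever $\|z-x^*\|$ and $\operatorname{dist}(0,\partial Q_H(z))$ are small enough.*

**Lemma 2** *Let $H\succ0$, $H'\succeq mI\succ0$, $x=x(H)$ and $x'=x(H')$. Then $(H-H')x'\in\partial Q_H(x')$ and*
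$$m\|x'-x\|^2\le\langle(H-H')x,\;x'-x\rangle.\tag{3}$$

*Proof* We have $b-Hx\in\partial\Psi(x)$ and $b-H'x'\in\partial\Psi(x')$. The second inclusion gives the first claim. Monotonicity of $\partial\Psi$ gives $\langle Hx-H'x',x'-x\rangle\ge0$, which implies (3). ∎

Call a random self-adjoint operator $W$ *Gaussian* if, in an orthonormal basis, its entries on and above the diagonal are independent centered normal variables, of variance $2$ on the diagonal and $1$ off it. This law does not depend on the basis. The covariance of $Wz$ is $\|z\|^2I+z\otimes z$.

**Lemma 3** *Run a solver with fixed seed on $H=H_0+sW$, where $H_0$ and $s>0$ are fixed and $W$ is Gaussian. The $k$th transcript determines $W-P_kWP_k$. Conditionally on it, $P_kWP_k$ is Gaussian on $V_k^\perp$.*

*Proof* Assume this for $k$, and complete $v_{k+1}$ to an orthonormal basis of $V_k^\perp$. The next answer reveals the first row and column of the Gaussian block in this basis. The remaining entries are independent of them. ∎

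## 3 Finite Termination

Suppose that near a point $x_0$ we have $\mathcal M=\phi(Y)$, where $Y\subset\mathbb R^d$ is an open ball and $\phi$ is a real-analytic embedding. An affine function that vanishes on a nonempty open piece of $\phi(Y)$ vanishes on all of it. All such pieces therefore have the same affine hull, whose dimension we denote by $a$.

**Theorem 1** *Let $H_0\succ0$, and let $x_0=x(H_0)$ be nonzero and nondegenerate. Assume that $\Psi$ is partly smooth at $x_0$ relative to $\mathcal M$, and that $\mathcal M$ and $\Psi|_{\mathcal M}$ are real analytic near $x_0$. Then $H_0$ has an open neighborhood $\mathcal H$ with the following properties.*

1. *A fixed list of $a$ products determines $x(H)$ for every $H\in\mathcal H$.*
2. *Any solver with fewer than $a$ products returns $x(H)$ with probability zero, for Lebesgue-almost every $H\in\mathcal H$.*

*Proof* By Lemmas 1 and 2, we can choose $\mathcal H$ so that $H\succ0$ and $0\ne x(H)=\phi(y(H))$ on $\mathcal H$, with $y(\cdot)$ continuous. Let $x_0+V$ be the affine hull of $\phi(Y)$. By symmetry of $H$, the restriction $H|_V$ determines $Q_H$ on $x_0+V$ up to an additive constant. This proves part 1.

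For part 2, we first differentiate the solution. Put $J=D\phi(y(H))$. Strong convexity gives quadratic growth of $Q_H$ at $x(H)$, so $A:=\nabla^2(Q_H\circ\phi)(y(H))$ is positive definite. By the implicit function theorem, $y(\cdot)$ is smooth and
$$Dx(H)[\Delta]=-JA^{-1}J^\top\Delta\,x(H).\tag{4}$$

For a subspace $V$, let $\rho(V):=\max_{y\in Y}\operatorname{rank}(P_{V^\perp}D\phi(y))$. If $\dim V<a$, then $P_{V^\perp}\phi$ is not constant. In that case $\rho(V)\ge1$, and by analyticity the sets
$$\{y:\operatorname{rank}(P_{V^\perp}D\phi(y))<\rho(V)\},\qquad\{y:P_{V^\perp}\phi(y)=c\}\tag{5}$$
are Lebesgue-null for every $c\in\mathcal E$.

By Fubini's theorem we may fix the seed. Take $H=H_0+W$ with $W$ Gaussian, a law with the same null sets as Lebesgue measure. We claim that for each $k\le a-1$, almost surely on $\{H\in\mathcal H\}$,
$$\operatorname{rank}(P_kD\phi(y(H)))=\rho(V_k)\quad\text{and}\quad P_kx(H)\ne0.\tag{6}$$
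This holds for $k=0$.

Fix a $k$th transcript with $k\le a-1$, and write $P=P_k$ and $\rho=\rho(V_k)$. The operators consistent with the transcript form an affine space $\mathcal A$, whose directions are the self-adjoint $\Delta$ with $\Delta=P\Delta P$. By Lemma 3, the conditional law of $H$ has a density on $\mathcal A$. Let $O\subset\mathcal A\cap\mathcal H$ be the relatively open set on which (6) holds.

Take $H_1\in O$. Near $y(H_1)$ the map $P\phi$ has constant rank $\rho$. By the rank theorem it factors there as $\iota\circ\pi$, where $\iota$ is an immersion and $\pi$ is, in suitable coordinates, the projection of a box onto $\rho$ of its coordinates. Since $Px(H)\ne0$ on $O$, the vector $\Delta x(H)$ ranges over all of $V_k^\perp$ as $\Delta$ ranges over the directions of $\mathcal A$. By (4), the derivative of $H\mapsto Px(H)$ on $O$ has rank
$$\operatorname{rank}(PJA^{-1}J^\top P)=\operatorname{rank}(PJ)=\rho.$$
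Hence $H\mapsto\pi(y(H))$ is a submersion near $H_1$.

Now let $V\supset V_k$, with $\dim V<a$, and $c$ be determined by the transcript. Since $P_{V^\perp}\phi=P_{V^\perp}\iota\circ\pi$, membership of $y$ in either set in (5) depends locally only on $\pi(y)$. Those sets are null, so by Fubini's theorem they are locally preimages under $\pi$ of null subsets of $\mathbb R^\rho$. A submersion pulls null sets back to null sets. Covering $O$ by countably many neighborhoods, we conclude that $y(H)$ avoids both sets in (5) for almost every $H\in O$.

For $k<a-1$, the choice $V=V_{k+1}$, $c=0$ advances the induction. For $k=a-1$, the choice $V=V_k$, $c=P_k\hat x$ shows that $\hat x\ne x(H)$ almost surely on $\{H\in\mathcal H\}$. ∎

For the $\ell_1$-norm and the group-LASSO norm, $\mathcal M$ is locally affine and $a=d$. The nuclear norm is partly smooth relative to the manifold of rank-$r$ matrices and analytic on it. If an affine function vanishes on an open piece of this manifold, then its composition with $(B,C)\mapsto BC^\top$, for $B,C\in\mathbb R^{p\times r}$, is a polynomial vanishing on an open set. The function is therefore zero, and $a=p^2$ for every $r\ge1$.

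## 4 The Optimal Superlinear Rate

### 4.1 An Upper Bound

The following solver queries a tangent space once and reuses it for $\ell$ steps.

> **Algorithm 1**
>
> **input:** $y^0\in\mathcal M$, an integer $\ell\ge1$, a set $\mathcal H\ni H$
>
> **for** $t=0,1,\dots$ **do**
> 1. Query a basis of $T_{y^t}$ and set $z^0\leftarrow y^t$.
> 2. For $i=1,\dots,\ell$: query $z^{i-1}$, choose $H'\in\mathcal H$ consistent with all answers so far, and set $z^i\leftarrow x(H')$.
> 3. Set $y^{t+1}\leftarrow z^\ell$.

**Theorem 2** *Suppose $0\prec mI\preceq H'\preceq MI$ for all $H'\in\mathcal H$, and put $\kappa=M/m$. Let $H\in\mathcal H$ and let $x^*=x(H)$ lie on a $d$-dimensional $C^2$ manifold $\mathcal M$. Assume that $R>0$ and $K\ge1$ satisfy the following.*

*(a) For all $x,x',y\in\mathcal M$ within $R$ of $x^*$,*
$$\|P_{T_y^\perp}(x-x')\|\le K(\|x-y\|+\|x'-y\|)\,\|x-x'\|.\tag{7}$$

*(b) If $H'\in\mathcal H$, $\|x(H')-x^*\|\le R$ and $\|(H-H')x(H')\|\le2MR$, then $x(H')\in\mathcal M$.*

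*If $\|y^0-x^*\|\le\min\{R,1/(6\kappa K)\}$, then Algorithm 1 computes $y^t$ with $t(d+\ell)$ products, and*
$$\|y^t-x^*\|\le2^{-(\ell+1)^t}.$$
*Such $R$ and $K$ exist whenever $x^*$ is nondegenerate and $\Psi$ is partly smooth at $x^*$ relative to $\mathcal M$.*

*Proof* Suppose that $y^t\in\mathcal M$ and that $e:=\|y^t-x^*\|$ obeys the bound assumed for $y^0$. Put $e_i=\|z^i-x^*\|$, and assume inductively that $z^{i-1}\in\mathcal M$ and $e_{i-1}\le e$. Let $P$ project onto the orthogonal complement of the queries made before $z^i$ is computed. It annihilates $T_{y^t}$ and $z^{i-1}$, so (7) gives
$$\|Px^*\|=\|P(x^*-z^{i-1})\|\le3Ke\,e_{i-1}.$$
Since $H-H'=(H-H')P$ and $\|H-H'\|\le M$, (3) yields $e_i\le3\kappa Ke\,e_{i-1}\le e/2$. Also $\|(H-H')z^i\|\le M\|z^i-z^{i-1}\|\le2MR$, so $z^i\in\mathcal M$ by (b). Therefore $3\kappa Ke_\ell\le(3\kappa Ke)^{\ell+1}$, and the rate follows.

For the last claim, (b) holds for small $R$ by Lemmas 1 and 2. For (a), take a bi-Lipschitz $C^2$ parameterization with $x=\phi(s)$, $x'=\phi(s')$ and $y=\phi(w)$, and use
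$$P_{T_y^\perp}(x-x')=\int_0^1P_{T_y^\perp}\big[D\phi(s'+u(s-s'))-D\phi(w)\big](s-s')\,du.\qquad∎$$

### 4.2 Estimates for Low-Rank Solutions

From now on we work in Example 1 with $r$ fixed. The letter $C$ denotes constants that depend only on $r$. Let $\mathcal M_0$ be the compact set of rank-$r$ matrices within $1/10$ of $x_0$. Their nonzero singular values lie in $[0.9,1.1]$. For a compact singular value decomposition $z=U\Sigma\tilde U^\top$, put $\Pi_z=UU^\top$, $\tilde\Pi_z=\tilde U\tilde U^\top$ and $\operatorname{sgn}z=U\tilde U^\top$. Recall that
$$P_{T_z^\perp}Z=(I-\Pi_z)Z(I-\tilde\Pi_z),$$
and that $\partial\Psi(z)$ consists of the matrices $\operatorname{sgn}z+Z$ with $Z\in T_z^\perp$ of spectral norm at most one. In particular $x(I)=x_0$, and this solution is nondegenerate.

**Lemma 4** *For $H\in\mathcal H_{p,r}$ we have $x(H)\in\mathcal M_0$, $\|x(H)-x_0\|\le1/99$, and*
$$\|P_{T_z}(Hz-b+\operatorname{sgn}z)\|\le C\|z-x(H)\|\qquad\text{for all }z\in\mathcal M_0.\tag{8}$$
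*Moreover, (7) holds on $\mathcal M_0$ with $K=2$.*

*Proof* The distance bound follows from (3). The solution $x=x(H)$ is obtained by soft-thresholding the singular values of $2x_0-(H-I)x$ at level one. As $\|(H-I)x\|<0.02$, exactly $r$ of them survive.

Let $g(z)=Hz-b+\operatorname{sgn}z$. Then $P_{T_x}g(x)=0$ and $\|g(x)\|\le C$. The matrices $\operatorname{sgn}z$, $\Pi_z$ and $\tilde\Pi_z$ are blocks of fixed Lipschitz scalar functions applied to $\begin{pmatrix}0&z\\z^\top&0\end{pmatrix}$. Such functions act on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Hence $g(z)$ and $P_{T_z}$ are $C$-Lipschitz on $\mathcal M_0$, which proves (8).

For (7), take any $x,x',y\in\mathcal M_0$ and let $Z=x-x'$. Since $(I-\Pi_x)Z(I-\tilde\Pi_{x'})=0$, we have $Z=\Pi_xZ+(I-\Pi_x)Z\tilde\Pi_{x'}$. The matrix $(I-\Pi_y)\Pi_x=(I-\Pi_y)(x-y)x^\dagger$ has spectral norm at most $2\|x-y\|$. Likewise $\tilde\Pi_{x'}(I-\tilde\Pi_y)$ has spectral norm at most $2\|x'-y\|$. Applying $P_{T_y^\perp}$ to the decomposition of $Z$ gives (7). ∎

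For the lower bound, fix the seed of a solver and draw
$$H=I+p^{-3}W,\qquad W\text{ Gaussian}.\tag{9}$$
Since $\mathbb E\operatorname{tr}W^2\le2p^4$, Markov's inequality gives $\Pr(H\notin\mathcal H_{p,r})\le Cp^{-2}$. Below, every event involving $x^*:=x(H)$ is understood to include the condition $H\in\mathcal H_{p,r}$.

Let $\sigma_1(V,z)\ge\dots\ge\sigma_d(V,z)$ be the singular values of $P_{V^\perp}$ restricted to $T_z$. They measure how far the queries are from containing the tangent space. Because $P_k-P_{k+l}$ has rank $l$,
$$\sigma_i(V_{k+l},z)\ge\sigma_{i+l}(V_k,z)\qquad(i+l\le d).\tag{10}$$

The next lemma shows that the solution remains uncertain unless the queries nearly contain either the solution or its tangent space.

**Lemma 5** *Fix a $k$th transcript and $z\in\mathcal M_0$ with $\|P_kz\|\ge\alpha>0$ and $\sigma_j(V_k,z)\ge\tau>0$. The conditional probability that $\|x^*-z\|\le\zeta$ is at most $(Cp^3\zeta/(\alpha\tau))^j$.*

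*Proof* By Lemma 3, $P_{T_z}(Hz-b+\operatorname{sgn}z)$ is conditionally a normal vector whose covariance dominates $p^{-6}\alpha^2P_{T_z}P_kP_{T_z}$. In an eigenbasis of its covariance it has $j$ independent coordinates with standard deviation at least $p^{-3}\alpha\tau$. By (8), the event forces each of them into $[-C\zeta,C\zeta]$. ∎

We next limit how much closer one query can bring $V_k$ to the solution. The linear dependence on $\alpha$ is essential for the sharp rate.

**Lemma 6** *Let $p$ be large and $\alpha,\tau\in(0,1]$. Conditionally on any $k$th transcript with $k<p^2$, the event*
$$\|P_kx^*\|\ge\alpha,\qquad\sigma_1(V_{k+1},x^*)\ge\tau,\qquad\|P_{k+1}x^*\|\le\theta:=\alpha\tau^2p^{-10}\tag{11}$$
*has probability at most $Cp^{-3}$.*

*Proof* Put $v=v_{k+1}$ and fix an orthonormal basis of $V_{k+1}^\perp$. On (11), the sum of $\|P_{T_{x^*}}u\|^2$ over the basis vectors $u$ is at least $\tau^2$. So one of these at most $p^2$ vectors satisfies
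$$\|P_{T_{x^*}}u\|\ge\tau':=\tau/p.\tag{12}$$
Fix $u$, and condition on all entries of $P_kWP_k$ in this basis extended by $v$, except for the standard normal entry $\langle u,Wv\rangle$. Then $H$ varies along a line with direction $\Delta=u\otimes v+v\otimes u$.

Suppose that two points $H$ and $H+s\Delta$ of this line both satisfy (11) and (12). Let $x,x'$ be their solutions, $e=\|x-x'\|$, and $\beta=|\langle v,x\rangle|$. Then $\beta\ge\alpha-\theta\ge\alpha/2$. We have
$$\Delta x=\langle v,x\rangle u+\langle u,x\rangle v,\qquad|\langle u,x\rangle|,\ |\langle u,x'\rangle|\le\theta.$$
Inequality (3), and inequality (8) for $H+s\Delta$ at $z=x$, give respectively
$$0.99\,e^2\le|s|(2\beta\theta+\theta e),\qquad|s|(\beta\tau'-\theta)\le Ce.$$
Since $\theta/(\beta\tau')\le2p^{-9}$, the second inequality gives $|s|\le Ce/(\beta\tau')$. Inserting this in the first and absorbing the term in $e^2$ yields $e\le C\theta/\tau'$. Hence
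$$|s|\le C\theta/(\beta\tau'^2)\le Cp^{-8}.$$
By (9), $\langle u,Wv\rangle$ is confined to an interval of length $Cp^{-5}$. A union bound over $u$ finishes the proof. ∎

The last ingredient is where curvature enters. A fixed subspace can nearly contain a substantial part of $T_z$ only for a thin set of points $z$.

**Lemma 7** *Fix $\gamma\in(0,1/10]$, let $p$ be large in terms of $r$ and $\gamma$, and put $h=\lceil\gamma p\rceil$. Let $\dim V\le\gamma^2p^2/(6r^2)$, $0<\theta\le1/p$ and $\zeta=(p\theta)^{1/(2r)}$. Then every subset of*
$$\mathcal B:=\{z\in\mathcal M_0:\sigma_{d-h}(V,z)\le\theta\}$$
*is covered by at most $(C/\zeta)^{d-p/2}$ balls of radius $C\zeta$ centered in that subset.*

*Proof* Assume that the compact set $\mathcal B$ is nonempty, and put $q=\lfloor\gamma p/(2r^2)\rfloor$. We first find subspaces $F,\tilde F\subset\mathbb R^p$, each of dimension at most $qr$, with the following property.

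(∗) Every $z\in\mathcal B$ has a unit vector in its column space within $\zeta$ of $F$, or a unit vector in its row space within $\zeta$ of $\tilde F$.

For a tuple of points $z_i\in\mathcal B$ with singular vector matrices $U_i,\tilde U_i$, put $\mathbf U=[U_1,U_2,\dots]$ and $\tilde{\mathbf U}=[\tilde U_1,\tilde U_2,\dots]$. Define its *volume* as $\operatorname{vol}\mathbf U\cdot\operatorname{vol}\tilde{\mathbf U}$, where $\operatorname{vol}B=\sqrt{\det B^\top B}$. A single point has volume one. If all $q$-tuples have volume zero, take a longest tuple of positive volume. The ranges of its two matrices satisfy (∗), with distance zero.

Otherwise take a $q$-tuple of maximal volume. Each $T_{z_i}$ has an $h$-dimensional subspace $S_i$ on which $\|P_{V^\perp}Z\|\le\theta\|Z\|$. Every $Z_i\in S_i$ is uniquely of the form $U_iA_i+B_i\tilde U_i^\top$ with $U_i^\top B_i=0$, and then $\|Z_i\|^2=\|A_i\|_F^2+\|B_i\|_F^2$. Impose the linear conditions
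$$\mathbf U^\top B_i=0\quad(i=1,\dots,q),\qquad Z:=\sum_iZ_i\in V^\perp.$$
There are at most $q^2r^2+\dim V$ of them, and $qh-q^2r^2\ge q\gamma p/2>\dim V$. So they have a solution with $\sum_i\|Z_i\|^2=1$.

The sums $\sum_iU_iA_i$ and $\sum_iB_i\tilde U_i^\top$ are orthogonal. Consequently
$$\min\{\sigma_{\min}(\mathbf U),\sigma_{\min}(\tilde{\mathbf U})\}\le\|Z\|=\|P_{V^\perp}Z\|\le\theta\sqrt q.$$
By symmetry suppose that $\mathbf U$ attains the minimum. Take a unit vector $(c_1,\dots,c_q)$ with $\|\sum_iU_ic_i\|\le\theta\sqrt q$, and an index $i$ with $\|c_i\|\ge1/\sqrt q$. Let $F$ and $\tilde F$ be the sums of the column spaces and of the row spaces of the other $q-1$ points. Then $\sigma_{\min}(P_{F^\perp}U_i)\le q\theta$.

Replacing $z_i$ by any $z=U\Sigma\tilde U^\top\in\mathcal B$ cannot increase the volume. Hence
$$\operatorname{vol}(P_{F^\perp}U)\operatorname{vol}(P_{\tilde F^\perp}\tilde U)\le\operatorname{vol}(P_{F^\perp}U_i)\operatorname{vol}(P_{\tilde F^\perp}\tilde U_i)\le q\theta\le\zeta^{2r}.$$
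The left side is a product of $2r$ singular values, so one of them is at most $\zeta$. This proves (∗).

In the first case of (∗), extend the unit vector to an orthonormal basis of the column space. This shows that $z$ is within $C\zeta$ of a matrix $uw^\top+B\tilde B^\top$, where $u\in F$, $w\in\mathbb R^p$ and $B,\tilde B\in\mathbb R^{p\times(r-1)}$ all have Euclidean norm at most $C$. These matrices lie in a $C$-Lipschitz image of a ball of radius $C$ and dimension at most
$$qr+p+2p(r-1)=d-p+qr+r^2\le d-p/2.$$
The second case is the transpose of the first. The volumetric covering bound for balls now gives the stated count. Doubling the radii moves the centers into the given subset. ∎

### 4.3 The Lower Bound

**Theorem 3** *Fix $r\ge1$ and $\gamma\in(0,1/10]$, and let $p$ be large in terms of $r$ and $\gamma$. For every solver for Example 1 with $N\le\gamma^2p^2/(6r^2)$ products, there is $H\in\mathcal H_{p,r}$ such that, with probability at least $0.9$,*
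$$\|\hat x-x(H)\|>\exp\!\Big(-25\,d^{\,1+N/((1-\gamma)d)}\Big).$$

*Proof* By averaging, it suffices to fix the seed and show that under (9) the inequality holds, together with $H\in\mathcal H_{p,r}$, with probability $1-o(1)$ uniformly over solvers. Set
$$h=\lceil\gamma p\rceil,\quad j=d-\lfloor p/4\rfloor,\quad g=d-h-j,\quad D=d-h-1,\quad\lambda=d^{1/D}.$$
For large $p$ we have $g\ge p/8$, $D\ge(1-\gamma)d$ and $\lambda\le25/24$. For every integer $k$, including negative ones, define
$$\alpha_k=\exp(-24d\lambda^k),\qquad\tau_k=\alpha_k^{48r^2}.$$
For large $p$ and all $k\ge0$, these numbers satisfy
$$\tau_{k+1}\le(\alpha_k\tau_{k-g}\,p^{-4})^{16r^2},\tag{13}$$
$$\alpha_{k+1}\le\alpha_k\tau_{k+1-D}^2\,p^{-10}.\tag{14}$$
Indeed, $\lambda^g\ge d^{1/(16r)}\ge48r^2$, so $\tau_{k-g}\ge\alpha_k$. Also $p^{-4}\ge\alpha_k$. The right side of (13) is therefore at least $\tau_k\geq\tau_{k+1}$. For (14), we use $\lambda-1\ge(\ln d)/d$, $\lambda^D=d$ and $d\ge p$ to get
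$$\ln\frac{\alpha_k}{\alpha_{k+1}}\ge24\lambda^k\ln d\ge2304r^2\lambda^{k+1}+10\ln p=\ln\frac{p^{10}}{\tau_{k+1-D}^2}.$$

Let $G_k$ be the event that $H\in\mathcal H_{p,r}$ and
$$\|P_ix^*\|\ge\alpha_i,\qquad\sigma_{d-h}(V_i,x^*)\ge\tau_i\qquad(0\le i\le k).$$
Then $\Pr(G_0)\ge1-Cp^{-2}$. On $G_k$, (10) gives
$$\sigma_j(V_k,x^*)\ge\tau_{k-g},\qquad\sigma_1(V_{k+1},x^*)\ge\tau_{k+1-D}.\tag{15}$$
If an index on the right is negative, the corresponding singular value equals one by a dimension count, so (15) still holds.

Let $k<N$. By (14), (15) and Lemma 6,
$$\Pr\big(G_k,\ \|P_{k+1}x^*\|<\alpha_{k+1}\big)\le Cp^{-3}.$$
For the other condition in $G_{k+1}$, fix the $k$th transcript, which also fixes $V_{k+1}$. Apply Lemma 7, with $V=V_{k+1}$ and $\theta=\tau_{k+1}$, to the set of $z\in\mathcal B$ that satisfy $\|P_kz\|\ge\alpha_k$ and $\sigma_j(V_k,z)\ge\tau_{k-g}$. Then apply Lemma 5 at each center. Write $\omega=\alpha_k\tau_{k-g}$. Since $j\ge d-p/4$ and $d\le2pr$,
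$$\Pr\big(G_k,\ \sigma_{d-h}(V_{k+1},x^*)<\tau_{k+1}\big)\le\Big(\frac C\zeta\Big)^{d-p/2}\Big(\frac{Cp^3\zeta}{\omega}\Big)^j\le\bigg[\zeta\Big(\frac{Cp^3}{\omega}\Big)^{8r}\bigg]^{p/4}.$$
By (13), $\zeta\le p^{1/2}(\omega p^{-4})^{8r}$. The bracket is thus at most $p^{1/2}(C/p)^{8r}\le1/2$. Summing over $k<N\le p^2$ gives $\Pr(G_N)=1-o(1)$.

Finally, fix the $N$th transcript, and hence $\hat x$. On $G_N$, (10) gives $\sigma_1(V_N,x^*)\ge\tau_{N-D}\ge\tau_{N+1-D}$. If also $\|\hat x-x^*\|\le\alpha_{N+1}$, then $x^*$ belongs to
$$\{z\in\mathcal M_0:\ \|z-\hat x\|\le\alpha_{N+1},\ \|P_Nz\|\ge\alpha_N,\ \sigma_1(V_N,z)\ge\tau_{N+1-D}\}.$$
This set is determined by the transcript and has diameter at most $2\alpha_{N+1}$. If it is nonempty, apply Lemma 5 with index $1$ at any of its points. By (14), the probability that it contains $x^*$ is at most $Cp^{-7}$. So with probability $1-o(1)$,
$$\|\hat x-x^*\|>\alpha_{N+1}\ge\exp(-25d\lambda^N),$$
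and $\lambda^N\le d^{N/((1-\gamma)d)}$. ∎

Let $N_{p,r}(\epsilon)$ be the least number of products with which some solver achieves $\|\hat x-x(H)\|\le\epsilon$ with probability at least $1/2$ for every $H\in\mathcal H_{p,r}$.

**Corollary 1** *We have $N_{p,r}(0)=p^2$. Now fix $r$, let $p\to\infty$, and write $\ln(1/\epsilon)=d^\Lambda$. Uniformly over $\Lambda\ge2$, with constants depending on $r$,*
$$N_{p,r}(\epsilon)=\Theta\big(\min\{p^2,\ d\Lambda\}\big).$$
*If $\Lambda\to\infty$ and $\Lambda=o(p)$, then $N_{p,r}(\epsilon)=(1+o(1))\,d\Lambda$. The upper bounds are attained by deterministic solvers.*

*Proof* A total of $p^2$ products reveals $H$, and Theorem 1 gives $N_{p,r}(0)\ge p^2$.

By Lemma 4, Theorem 2 applies with $y^0=x_0$, $K=2$, $R=1/20$ and $\kappa<1.03$. Take $\ell=\lceil d/\ln d\rceil$, so that $d+\ell=(1+o(1))d$ and $\ln(\ell+1)=(1-o(1))\ln d$. Then
$$N_{p,r}(\epsilon)\le(d+\ell)\left\lceil\frac{\ln\log_2(1/\epsilon)}{\ln(\ell+1)}\right\rceil\le(1+o(1))\,d(\Lambda+2).$$
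For each fixed $\gamma$ and large $p$, Theorem 3 gives
$$N_{p,r}(\epsilon)\ge\min\Big\{\frac{\gamma^2p^2}{6r^2},\ (1-\gamma)\,d\Big(\Lambda-1-\frac{\ln25}{\ln d}\Big)\Big\}.$$
Take $\gamma=1/10$ for the order of magnitude. For the sharp constant, let $p\to\infty$ and then $\gamma\downarrow0$. ∎

The same asymptotics hold for the relative criterion of [9],
$$Q_H(\hat x)-Q_H(x^*)\le\eta\,(Q_H(0)-Q_H(x^*)),$$
with $\eta$ in place of $\epsilon$. Indeed, $Q_H(0)-Q_H(x^*)=\frac12\langle x^*,Hx^*\rangle$ lies between two positive constants. The objective gap is at least $0.49\|\hat x-x^*\|^2$ everywhere, and at most $C\|\hat x-x^*\|$ on $\mathcal M_0$, where the outputs of Algorithm 1 lie. Passing between the two criteria therefore changes $\Lambda$ by $o(1)$.

## 5 Conclusions

Two different dimensions govern the work that remains after identification. Under the assumptions of Theorem 1, the dimension of the affine hull of the manifold is the exact cost of finite termination. For the fixed-rank problems of Example 1, the dimension of the manifold itself sets the best superlinear rate, and reusing each tangent space about $d/\ln d$ times attains it. The lower bound on the rate keeps $r$ fixed, and we have not determined the optimal rate when $r$ grows with $p$.
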